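# Privacy Amplification over Graphs for Arbitrary Clipped Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curious agent in a decentralized network sees only the messages of its neighbors, so the noise added by other agents may help protect a distant data set. This effect has been quantified precisely for linear gossip. Whether it survives in training has remained open, because gradients are then nonlinear functions of models that the observer cannot see. We answer this question for decentralized gradient descent with clipping, without assuming convexity, smoothness, or even continuous gradients. The answer depends on the ratio of the noise level to the clipping threshold. When this ratio is large, the spectral privacy bound of linear gossip holds for every loss on every graph, up to a vanishing error. On expanders, a polylogarithmic ratio gives almost every agent the privacy of a trusted aggregator, with the optimal leading constant. When the ratio is small, one-dimensional convex losses remove the amplification on every graph, up to a factor that depends only on the smallest combination weight. The main tool converts the additive term of an affine Lipschitz condition into a small multiplicative one.

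**Index Terms:** Differential privacy, decentralized learning, diffusion strategy, gradient clipping, affine Lipschitz condition.

## I. Introduction

Private training usually clips each gradient and adds Gaussian noise [1]. The resulting guarantee holds for every loss, which is why the method applies to neural networks. When $K$ agents train together, a trusted aggregator can release only the average of their noisy updates. This improves the Gaussian privacy parameter by a factor $\sqrt K$ over releasing each update.

Network privacy [2], [3] seeks a similar gain from the communication graph alone. The optimization method in [3] performs many gossip rounds between gradient steps. The standard algorithm performs one round per step, and it is treated in [4], [5] as a linear Gaussian mechanism. In particular, [5] computes the privacy loss of linear gossip and gives conditions under which it matches a trusted aggregator. These analyses cover inputs that depend on the data and on the observer's view. As pointed out in [5], gradients evaluated at unobserved local models are not necessarily covered. This leaves the following problem.

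*Does gossip amplify the privacy of clipped gradient descent for arbitrary losses, and can the linear accounting be trusted?*

Amplification by iteration [6], [7] does not answer this question. It keeps two executions close and charges their difference to later noise, which requires Lipschitz updates. A clipped gradient can jump by twice the clipping threshold between arbitrarily close models. A direct comparison therefore makes every agent look as sensitive as the one whose data changed. For a single learner, the extension in [8] to discontinuous updates likewise leaves a term that does not vanish with the sensitivity.

Our starting point comes from adversarial training. Cao, Rizk, Vlaski, and Sayed [9], building on [10], observe that adversarial gradients are *affine Lipschitz*, meaning Lipschitz up to an additive constant. They show that this weak property still controls how differences between models spread over a graph. Clipped gradients have the same property. We apply it to two executions on neighboring data sets, and show that a small share of the privacy noise absorbs the additive term.

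Several other ingredients have earlier sources. That noise can regularize a bounded measurable drift is classical for diffusions [11]. Our moving test function follows the duality method of [12]. The shift argument follows [6], [7], its adaptive budget is in the spirit of [13], and our linear controller comes from $H^\infty$ control [14]. Other work obtains amplification by changing the algorithm, through a single model on a random walk [15], [16] or through correlated noise generated from shared secrets [17]. We keep independent noise and one gossip round per step.

We make three contributions.

(1) We reduce network privacy under affine Lipschitz gradients to a deterministic game on the graph. As the noise grows relative to the clipping threshold, the spectral bound of [5] becomes valid for arbitrary losses. No bound that holds for all sensitivity profiles has a smaller constant.

(2) On expanders, we show that a polylogarithmic noise ratio gives all but a vanishing fraction of the agents the privacy of a trusted aggregator, up to a factor $1+o(1)$. This holds against observers of $o(\sqrt K/\log K)$ message streams.

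(3) We show that a noise condition is necessary. At low noise, honest agents with convex losses can relay a secret across the graph. On expanders with weights bounded below, these results locate the onset of polynomial amplification within a logarithmic factor.

## II. Foundations and Approach

### A. Problem formulation

Starting from fixed public models $w_{k,0}\in\mathbb R^M$, the agents run the noisy diffusion recursion

$$\phi_{k,n}=w_{k,n-1}-\mu\, g_{k,n}(w_{k,n-1})+\mu\sigma z_{k,n},\qquad w_{k,n}=\sum_\ell a_{\ell k}\phi_{\ell,n}\tag{1}$$

for $n=1,\dots,N$. The $z_{k,n}$ are independent standard Gaussian vectors. The Borel map $g_{k,n}$ returns the gradient that agent $k$ uses at iteration $n$.

An observer sees $\phi_{k,n}$ for all $n$ and all $k$ in a nonempty set $\mathcal O$. We call these messages the *view*, and write $\mathcal H$ for the complement of $\mathcal O$. A coalition of curious agents is covered by letting $\mathcal O$ contain its members and their neighbors. Their own models and noise are then functions of the view and their own data.

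**Assumption 1 (Connected graph).** The matrix $A=[a_{\ell k}]$ is symmetric, nonnegative, stochastic, and irreducible. Its smallest positive entry is $a$. □

We write $\mathcal N_k=\{\ell:a_{\ell k}>0\}$ and $\lambda=\|A-\frac1K\mathbf 1\mathbf 1^{\sf T}\|$. The $i$th basis vector is $\mathbf 1_i$. Norms are Euclidean or spectral, and the norm of a sequence is that of its concatenation.

Two neighboring data sets produce maps $g_{k,n}$ and $g'_{k,n}$.

**Assumption 2 (Bounded sensitivity).** For one protected agent $i$, we have $\|g'_{i,n}(w)-g_{i,n}(w)\|\le s_n$ for all $w$. For $k\ne i$, we have $g'_{k,n}=g_{k,n}$. □

**Assumption 3 (Affine Lipschitz gradients).** Each of these maps satisfies

$$\|g(w)-g(w')\|\le L\|w-w'\|+C\qquad\text{for all }w,w'.\tag{2}$$

□

Clipping at level $G$ gives (2) with $L=0$ and $C=2G$, for any loss. One may then take $s_n=2G$ to protect an agent's entire data set, or $s_n=2G/B$ to protect one record in a batch of size $B$. For adversarial training with a smooth loss and perturbations of Euclidean radius $\epsilon$, the argument of [9, Lemma 1] gives (2) with $C=2L\epsilon$, whether the attack is exact or approximate.

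Let $\Phi$ be the standard normal distribution function, and set $T_\theta(p)=\Phi(\Phi^{-1}(p)+\theta)$. For $\theta\ge0$, this function is increasing and concave on $[0,1]$. We call agent $i$ *$(\theta,\delta)$-private* if the two laws of the view satisfy

$$\mathbb P'(E)\le T_\theta(\mathbb P(E))+\delta\qquad\text{for all Borel sets }E,\tag{3}$$

and the same holds with the laws exchanged.

For $\delta=0$, this is Gaussian differential privacy [18]. In general, it implies $(\varepsilon,\delta_\theta(\varepsilon)+\delta)$-differential privacy, where $\delta_\theta$ is the privacy curve of the Gaussian mechanism with parameter $\theta$. By concavity, (3) is preserved under averaging. We may therefore condition on data-independent randomness, such as batch indices, and treat the gradient maps as deterministic.

If all messages are observed, Gaussian composition gives the parameter

$$\theta_{\rm loc}=\|s\|/\sigma,\qquad s=(s_1,\dots,s_N).$$

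A trusted aggregator achieves $\theta_{\rm loc}/\sqrt K$.

### B. Development of the cancellation game

We will explain the change in the data by a change in the noise, while keeping the view fixed. The following game describes this task.

Fix $\eta\ge0$ and start from $d_0=0\in\mathbb R^{KM}$. In round $n$, an attacker announces vectors $c_n$ and $e_{k,n}$ in $\mathbb R^M$ with

$$\|c_n\|\le s_n,\qquad \|e_{k,n}\|\le\eta\sum_\ell a_{\ell k}\|d_{\ell,n-1}\|.\tag{4}$$

A defender then chooses $u_n$, and the state becomes

$$d_{k,n}=\sum_\ell a_{\ell k}d_{\ell,n-1}+1_{\{k=i\}}c_n+e_{k,n}-u_{k,n}.\tag{5}$$

The defender must keep $d_{k,n}=0$ for all $k\in\mathcal O$. The *cost* of a strategy is the supremum of $\|u\|$ over all plays.

Here $d_n$ represents the difference between the two executions, $e_n$ the effect of nonlinearity, and $u_n$ the shift of the noise. Unlike (2), the bound on $e_n$ has no additive term.

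## III. Analysis in High-Noise Environments

The next lemma explains why the additive term can be removed. It is proved in Appendix A.

**Lemma 1 (Noise absorbs the additive term).** Let $\psi:\mathbb R\to\mathbb R^p$ be Borel, with $\|\psi(t)-\psi(t')\|\le l_0|t-t'|+c_0$. Let $\|q\|\le1$, $\rho\ge1$, and $c_0\rho\le1/4$. For independent standard Gaussians $\xi\in\mathbb R$ and $\zeta\in\mathbb R^p$, define

$$Y_t=(t+\xi)q+\psi(t+\xi)+\zeta.$$

Then, for every $r>0$ and every nonempty compact set $S$,

$$\Pr(Y_r\in S)\le\Pr\big(\operatorname{dist}(Y_0+rq,S)\le12(l_0+2c_0\rho)r\big)+5e^{-\rho^2/4}.\tag{6}$$

□

The displacement error in (6) is proportional to $r$, even when $\psi$ is discontinuous. It does not depend on the dimension.

For $\delta\in(0,1)$ and $\alpha\in(0,1/\sqrt2)$, set

$$\rho=2\sqrt{\log\frac{5KN}{\delta}},\qquad\beta=\sqrt{1-2\alpha^2},\qquad\eta=\frac{12}{a}\left(\mu L+\frac{2\rho C}{\alpha\sigma\sqrt a}\right).\tag{7}$$

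The parameter $\alpha$ appears only in the analysis. A fraction $2\alpha^2$ of the noise variance is spent on Lemma 1, and the rest pays for the defender's shifts. This gives the following reduction, proved in Appendix B.

**Theorem 1 (Privacy from cancellation).** Let Assumptions 1–3 hold, and suppose that $\eta\le1$ in (7). If the defender has a strategy of cost at most $\Theta$, then agent $i$ is $(\Theta/(\beta\sigma),\delta)$-private. □

### A. Privacy analysis for general graphs

Let $H_N$ map an input $u\in\mathbb R^{KN}$ to the coordinates in $\mathcal O$ of the sequence $x_n=Ax_{n-1}+u_n$, where $x_0=0$. Define

$$\Lambda_N=\max_{c\in\mathbb R^N,\ \|c\|=1}\ \min\big\{\|u\|:H_Nu=H_N(c\otimes\mathbf 1_i)\big\}\le1.\tag{8}$$

The number $\Lambda_N^2$ is the largest eigenvalue of the sensitivity matrix in [5]. Thus $\Lambda_N\theta_{\rm loc}$ is the spectral bound of that work for linear gossip.

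Let $A_{\mathcal H}$ be the principal submatrix of $A$ on $\mathcal H$, with norm zero if $\mathcal H$ is empty. Irreducibility gives $\|A_{\mathcal H}\|<1$. The next result is proved in Appendix C.

**Theorem 2 (Validity of the spectral bound).** Let Assumptions 1–3 hold, with $\eta\le1$. Then agent $i$ is $(\theta,\delta)$-private for

$$\theta=\frac1\beta\left(\Lambda_N+\frac{2\eta}{1-\|A_{\mathcal H}\|}\right)\theta_{\rm loc}.\tag{9}$$

Conversely, for every value of $\|s\|$, there are a profile $s$ and constant gradient maps for which the exact Gaussian privacy parameter is $\Lambda_N\theta_{\rm loc}$. □

Consider clipped gradients on a fixed graph, and let $\sigma/(\rho G)\to\infty$. Choosing $\alpha=(\rho G/\sigma)^{1/3}$ gives

$$\theta=(\Lambda_N+o(1))\,\theta_{\rm loc},$$

uniformly over losses, dimensions, and step sizes.

The converse concerns bounds that hold for all profiles. Its extremal profile need not be constant in time, and it is compatible with clipping when $\max_n s_n\le2G$. Corollary 1 below gives a sharp result for constant profiles.

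### B. Privacy analysis for well-connected graphs

The error in (9) may become negligible only when $\sigma/G$ is polynomial in $K$. Much less noise suffices if the defender lets the nonlinear errors spread before cancelling them.

Let $X_0=i,X_1,\dots$ be the random walk with transition matrix $A$. Stop it at time $t$ or at its first visit to $\mathcal O$, whichever comes first. Let $\nu^{(t)}\in\mathbb R^K$ be the distribution of its final position. The next result is proved in Appendix D.

**Theorem 3 (Random-walk bound).** Let Assumptions 1–3 hold, with $\eta\le1$. For every integer $t\ge0$, agent $i$ is $(\theta,\delta)$-private for

$$\theta=\beta^{-1}(1+\eta)^t\,\|\nu^{(t)}\|\,\theta_{\rm loc}.\tag{10}$$

Moreover, $\Lambda_N\le\|\nu^{(t)}\|$. □

On a well-connected graph, the walk usually mixes before it meets $\mathcal O$. Appendix E derives the following consequence.

**Corollary 1 (Matching a trusted aggregator).** Let Assumptions 1 and 2 hold, with $\lambda<1$ and all gradient maps bounded in norm by $G$. Fix $\kappa\in(0,1/2]$, and suppose that

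$$\frac\sigma G\ge\frac{68\,\rho\,t}{(\kappa a)^{3/2}},\qquad t=\left\lceil\frac{\log(\sqrt K/\kappa)}{1-\lambda}\right\rceil.\tag{11}$$

There is a set of at most $(t+1)|\mathcal O|\sqrt K/\kappa$ exceptional agents, depending only on $(A,\mathcal O,\kappa)$, such that every other agent is

$$\big(e^{4\kappa}\theta_{\rm loc}/\sqrt K,\ \delta\big)\text{-private.}$$

Conversely, for every agent and every constant profile with $s_n\le2G$, there are constant gradient maps bounded by $G$ whose exact Gaussian privacy parameter is at least

$$\left(1-\frac{2K}{(1-\lambda)N}\right)\frac{\theta_{\rm loc}}{\sqrt K}.$$

□

By *expanders* we mean families with $a$ and $1-\lambda$ bounded below. On such graphs, suppose that $|\mathcal O|=o(\sqrt K/\log K)$ and $\sigma/(G\rho\log K)\to\infty$. Letting $\kappa\to0$ slowly gives the parameter $(1+o(1))\theta_{\rm loc}/\sqrt K$ for all but $o(K)$ agents. The leading constant is optimal when $N/K\to\infty$. Some exceptions are unavoidable, since the observer reads the messages of the agents in $\mathcal O$.

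Condition (11) is compatible with accurate learning. When entire data sets are protected, a fixed privacy budget already forces $\sigma/G$ to grow like $\sqrt{N/K}$. The next statement, proved in Appendix F, makes this precise.

**Corollary 2 (Excess risk without smoothness).** In the setting of Corollary 1, let $g_{k,n}$ be a subgradient map of a convex $G$-Lipschitz risk $J_k$, and let $s_n=2G$. Suppose that all agents start at the same point, within distance $R$ of a minimizer $w^\star$ of $J=\frac1K\sum_kJ_k$. Given $\theta>0$, take $\sigma=2e^{4\kappa}G\sqrt{N/K}/\theta$.

For all sufficiently large $N$, (11) holds and every non-exceptional agent is $(\theta,\delta)$-private. With a suitable step size, the time average $\widehat w$ of the network centroid satisfies

$$\limsup_{N\to\infty}\big(\mathbb EJ(\widehat w)-J(w^\star)\big)\le\frac{2e^{4\kappa}GR\sqrt M}{K\theta}.$$

□

This is the dependence on $M$ and $K$ of central private risk minimization [19].

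## IV. Analysis in Low-Noise Environments

When a gradient jump exceeds the noise, an agent can turn a weak signal into a large message. Later agents can pass that message on without loss. Appendix G constructs such a relay from convex losses.

**Theorem 4 (Failure of amplification).** Let Assumption 1 hold, and let agent $i$ be at graph distance $D\ge1$ from $\mathcal O$. Take $M=1$, zero initial models, any $\mu>0$, and $N\ge2D+4$. Suppose that $s_n=\bar s\in(0,\sigma]$ for all $n$, and that

$$\frac\sigma G\le\frac{a}{9\rho}.\tag{12}$$

There are subgradient maps of convex $G$-Lipschitz losses, satisfying Assumption 2, for which a test based on the view identifies the data set. Under either data set, its error probability is at most

$$\exp\big(-a^2\theta_{\rm loc}^2/108\big)+\delta.\tag{13}$$

□

Even an observer of all messages errs with probability at least $\Phi(-\theta_{\rm loc}/2)$ under one of the two data sets. The error exponent in (13) is therefore within a factor $O(a^{-2})$ of the best possible, regardless of the size of the network or the distance to the observer.

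For example, take an expander, $|\mathcal O|=O(1)$, and $\theta_{\rm loc}=K^{1/4}$. For almost every agent, the linear calculation reports a privacy parameter $O(K^{-1/4})$. Yet the test in Theorem 4 succeeds with probability at least $1-\delta-o(1)$. Condition (12) can hold in record-level training with large batches, where $\sigma$ is calibrated to $G/B$.

In the other direction, take $\alpha=1/2$ and let $\sigma/G$ be a large constant multiple of $\rho$. Theorem 3 and the estimate in Appendix E give $\theta=O(K^{-1/2+O(\eta)})\,\theta_{\rm loc}$ for almost every agent on the same graphs. Polynomial amplification therefore begins between noise ratios of order $1/\rho$ and $\rho$. These differ by a factor $O(\log(KN/\delta))$.

## V. Conclusion

Gossip amplifies privacy for arbitrary clipped gradients when the noise dominates the clipping threshold. In that regime, the spectral bound of linear gossip is asymptotically valid on every graph, and expanders match a trusted aggregator for almost every agent. When the noise is small, the amplification can fail even for convex losses.

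The numerical constants have not been optimized, and a logarithmic window remains between the two regimes on expanders. On general graphs, we have not shown that the finer, profile-specific bounds of [5] extend to nonlinear gradients. Optimizers with additional private memory also fall outside recursion (1).

## Appendix A: Proof of Lemma 1

Set $m=2c_0$ and $\gamma=4l_0+4m\rho$, so that $m\rho\le1/2$. If $\gamma=0$, then $\psi$ is constant and there is nothing to prove.

*Step 1: decomposition.* We can write $\psi=\psi_0+b$, where $\psi_0$ is $2l_0$-Lipschitz and $\|b\|\le m$. If $l_0=0$, take $\psi_0=\psi(0)$. If $c_0=0$, take $\psi_0=\psi$. Otherwise, interpolate $\psi$ linearly on a grid of mesh $c_0/l_0$. Any two values of $\psi$ in one cell differ by at most $2c_0$, which gives both bounds.

Put $\Gamma_0(x)=xq+\psi_0(x)$ and $\Gamma=\Gamma_0+b$.

*Step 2: a derivative formula.* Let $f$ be bounded and $C^1$, with bounded gradient, and set $\bar f(y)=\mathbb Ef(y+\zeta)$. Then

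$$\bar f(\Gamma(x))=\bar f(\Gamma_0(x))+\Delta(x),\qquad\Delta(x)=\int_0^1\big\langle\nabla\bar f(\Gamma(x)-ub(x)),\,b(x)\big\rangle\,du.$$

The first term is Lipschitz in $x$, and $\Delta$ is bounded. We differentiate the first term directly. For the second, we differentiate the Gaussian density. This gives

$$\frac d{dt}\mathbb Ef(Y_t)=\mathbb E\big\langle\nabla\bar f(\Gamma_0),\Gamma_0'\big\rangle+\mathbb E[\xi\Delta],$$

where all functions of $x$ are evaluated at $t+\xi$.

Let $R_u=\exp(-u\langle b,\zeta\rangle-u^2\|b\|^2/2)$. A Gaussian change of measure gives $\nabla\bar f(\Gamma-ub)=\mathbb E[\nabla f(Y_t)R_u\mid\xi]$. Hence

$$\frac d{dt}\mathbb Ef(Y_t)=\mathbb E\langle\nabla f(Y_t),V_t\rangle,\qquad V_t=R_1(q+\psi_0')+\xi b\int_0^1R_u\,du.\tag{14}$$

No derivative of $b$ appears.

*Step 3: a tail bound.* Let $Z=\langle b,\zeta\rangle/\|b\|$, using any fixed direction when $b=0$. Then $Z$ is standard normal and independent of $\xi$. We have $R_u\le e^{m|Z|}$ and $|R_1-1|\le(m|Z|+m^2/2)e^{m|Z|}$. Since $m\le1/2$,

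$$\|V_t-q\|\le W:=e^{m|Z|}\big(2l_0+m(|Z|+|\xi|+\tfrac14)\big).$$

If $|Z|\le\rho$ and $|\xi|\le\rho$, then $W\le e^{1/2}(2l_0+\frac94m\rho)\le\gamma$. The complementary event has probability at most $2e^{-\rho^2/2}$.

Also, $\mathbb Ee^{4m|Z|}\le2e^{8m^2}<16$ and $\mathbb EZ^4=3$. The inequalities of Hölder and Minkowski therefore give $(\mathbb EW^2)^{1/2}\le2(2l_0+3m)\le\frac32\gamma$. By the Cauchy–Schwarz inequality,

$$\mathbb E(\|V_t-q\|-\gamma)_+\le\tfrac32\sqrt2\,\gamma\,e^{-\rho^2/4}.\tag{15}$$

*Step 4: a moving test function.* By mollifying the distance function and subtracting a constant, choose a smooth 1-Lipschitz function $\varrho$ with

$$\operatorname{dist}(\cdot,S)-\gamma r\le\varrho\le\operatorname{dist}(\cdot,S).$$

Choose a nonincreasing $C^1$ function $\chi$ that equals 1 on $(-\infty,0]$, equals 0 on $[\gamma r,\infty)$, and satisfies $|\chi'|\le2/(\gamma r)$. Define

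$$f_t(y)=\chi\big(\varrho(y+(r-t)q)-\gamma(r-t)\big).$$

Then $f_r=1$ on $S$, and $f_0(y)=0$ unless $\operatorname{dist}(y+rq,S)\le3\gamma r$.

Write $\mathbb Ef_{t'}(Y_t)$ as an integral against the density of $t+\xi$. Dominated convergence shows that it is $C^1$ in $(t,t')$. The chain rule, (14), and $\chi'\le0$ now yield

$$\frac d{dt}\mathbb Ef_t(Y_t)=\mathbb E\big[\chi'\cdot\big(\gamma+\langle\nabla\varrho,V_t-q\rangle\big)\big]\le\frac2{\gamma r}\,\mathbb E(\|V_t-q\|-\gamma)_+.$$

Integrating over $[0,r]$ and using (15) gives $\mathbb Ef_r(Y_r)\le\mathbb Ef_0(Y_0)+5e^{-\rho^2/4}$. Since $3\gamma=12(l_0+2c_0\rho)$, this proves (6). ∎

## Appendix B: Proof of Theorem 1

*Step 1: splitting the noise.* Divide all models and messages by $\mu$. The gradient maps become $h_{k,n}(w)=g_{k,n}(\mu w)$, which satisfy (2) with constants $(\mu L,C)$. Write

$$z_n=\alpha\zeta_n+\beta\omega_n+\alpha\xi_n$$

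with independent standard Gaussian vectors. Condition on $\xi_{k,n}$ for all $k\in\mathcal O$ and all $n$, and absorb these terms into the maps as constants. Assumptions 2 and 3 are unaffected. It suffices to prove (3) under this conditioning.

Let $x_n=\phi_n-\alpha\sigma\xi_n^{\mathcal H}$, where $\xi_n^{\mathcal H}$ keeps the hidden blocks of $\xi_n$ and sets the others to zero. The view is $(x_{\mathcal O,n})_{n\le N}$. The sequence $x_n$ is a Markov chain of the form

$$y_n\sim P_n(x_{n-1},\cdot),\qquad x_n=y_n+\beta\sigma\omega_n.$$

For $n\ge2$, $P_n(x,\cdot)$ is the law of the vector with blocks

$$w_k-h_{k,n}(w_k)+\alpha\sigma\zeta_k,\qquad w_k=\sum_\ell a_{\ell k}\big(x_\ell+\alpha\sigma\xi_\ell^{\mathcal H}\big).$$

For $n=1$, the $w_k$ are the fixed initial models. Define $P'_n$ in the same way for the second data set.

*Step 2: comparing one transition.* Let $\mathcal B_n(d)$ be the compact set of vectors with blocks $\sum_\ell a_{\ell k}d_\ell+1_{\{k=i\}}c+e_k$, where $(c,e)$ satisfies (4) at state $d$. We claim that, whenever $d_{\mathcal O}=0$ and $S$ is compact,

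$$P'_n(x+d,S)\le P_n\big(x,S-\mathcal B_n(d)\big)+\delta/N.\tag{16}$$

For $n=1$, we claim this only for $d=0$.

With the same noise, samples from $P'_n(x+d,\cdot)$ and $P_n(x+d,\cdot)$ differ only in block $i$, by at most $s_n$. This accounts for $c$ and settles the case $n=1$.

For $n\ge2$, we remove the nonzero blocks of $d$ one at a time. Fix $\ell\in\mathcal H$ and compare two inputs that differ by $d_\ell$ in block $\ell$. Put $v=d_\ell/\|d_\ell\|$. Condition on all of $\xi^{\mathcal H}$ except the scalar $\langle\xi_\ell,v\rangle$, and on $\zeta_k$ for $k\notin\mathcal N_\ell$.

The output blocks outside $\mathcal N_\ell$ are now fixed and equal for both inputs. After division by $\alpha\sigma$, the remaining blocks have the forms $Y_0$ and $Y_r$ of Lemma 1, with

$$r=\frac{\|d_\ell\|}{\alpha\sigma},\qquad q_k=a_{\ell k}v,\qquad\psi_k(t)=\frac{\bar w_k-h_{k,n}(\bar w_k+\alpha\sigma t\,a_{\ell k}v)}{\alpha\sigma}$$

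for some fixed vectors $\bar w_k$. Since $\sum_ka_{\ell k}^2\le1$ and $|\mathcal N_\ell|\le1/a$, we have $\|q\|\le1$ and may take

$$l_0=\mu L,\qquad c_0=\frac{C}{\alpha\sigma\sqrt a}.$$

Thus $12(l_0+2c_0\rho)=a\eta\le1$, and in particular $c_0\rho\le1/4$.

Apply Lemma 1 to the corresponding section of the target set, and average over the conditioning. Removing $d_\ell$ replaces the target set by its Minkowski difference set $S-\mathcal B^\ell=\{y-p:y\in S,\ p\in\mathcal B^\ell\}$. Here $\mathcal B^\ell$ consists of the vectors with blocks $a_{\ell k}d_\ell+e_k$, where $\|e_k\|\le\eta a_{\ell k}\|d_\ell\|$. We used $a\le a_{\ell k}$ for $k\in\mathcal N_\ell$.

Each removal costs $5e^{-\rho^2/4}=\delta/(KN)$ and leaves a compact target set. At most $K$ removals are needed, which proves (16).

*Step 3: a Gaussian inequality.* For Borel $f$ with values in $[0,1]$, standard Gaussian $\omega$, a vector $c$, and $\theta\ge0$,

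$$\mathbb E\,T_\theta(f(\omega+c))\le T_{\sqrt{\theta^2+\|c\|^2}}\big(\mathbb Ef(\omega)\big).\tag{17}$$

Indeed, the set $\{(\omega,t):t\le\Phi^{-1}(f(\omega))\}$ has standard Gaussian measure $\mathbb Ef(\omega)$. After the mean is shifted to $(c,-\theta)$, its measure is the left side of (17). The Neyman–Pearson lemma gives the inequality.

*Step 4: backward induction.* Fix an event $E$ of the view. Let $F_n(v,x)$ be its probability when the chain is continued from $x_n=x$ and the view before time $n$ is $v$. Define $F'_n$ similarly. Thus $F_0=\mathbb P(E)$ and $F'_0=\mathbb P'(E)$.

For any play of $n$ rounds that follows the defender's strategy, put

$$\theta_n=\frac{\big(\Theta^2-\sum_{j\le n}\|u_j\|^2\big)^{1/2}}{\beta\sigma},\qquad\delta_n=\frac{(N-n)\delta}{N}.$$

We prove that, for every such play and all $v,x$,

$$F'_n(v,x+d_n)\le T_{\theta_n}(F_n(v,x))+\delta_n.\tag{18}$$

At $n=N$, the two probabilities are the same indicator because $d_N$ vanishes on $\mathcal O$. So (18) holds.

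Assume (18) at time $n$. Fix a play of $n-1$ rounds and a pair $(v,x)$. The states $x$ and $x+d_{n-1}$ produce the same extended view $v^+$. Set

$$U(y)=\mathbb EF_n(v^+,y+\beta\sigma\omega),$$

and define $U'$ similarly. Every $p\in\mathcal B_n(d_{n-1})$ comes from a legal attacker move, and the defender's reply satisfies $p=u_n+d_n$. By (18) and (17),

$$U'(y+p)\le\mathbb E\,T_{\theta_n}\big(F_n(v^+,y+u_n+\beta\sigma\omega)\big)+\delta_n\le T_{\theta_{n-1}}(U(y))+\delta_n.$$

This holds pointwise in $(y,p)$, so the strategy need not be measurable.

Put $f_1=(U'-\delta_n)_+$ and $f_0=T_{\theta_{n-1}}\circ U$. If a compact set $S$ lies in $\{f_1>t\}$, then $S-\mathcal B_n(d_{n-1})$ lies in $\{f_0>t\}$. Apply (16), use inner regularity, and integrate over $t\in[0,1]$. We obtain

$$\int f_1\,dP'_n(x+d_{n-1},\cdot)\le\int f_0\,dP_n(x,\cdot)+\delta/N.$$

Concavity of $T_{\theta_{n-1}}$ now gives (18) at time $n-1$.

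At time zero, (18) is (3). Exchanging the data sets gives the reverse inequality. ∎

## Appendix C: Proof of Theorem 2

We first solve the scalar game with $e_n=0$. Let $\mathcal D=\{d\in\mathbb R^K:d_{\mathcal O}=0\}$. For $0\le t\le N$, $x\in\mathcal D$, and $c\in\mathbb R^t$, define

$$Q_t(x,c)=\min_{d_1,\dots,d_t\in\mathcal D}\ \sum_{n=1}^t\|Ad_{n-1}+c_n\mathbf 1_i-d_n\|^2,\qquad d_0=x.$$

This is a positive semidefinite quadratic form in $(x,c)$. For $t=N$ and $x=0$, the vectors inside the norms range over exactly the feasible inputs $u$ in (8). Padding $c$ with zeros therefore shows that $Q_t(0,c)\le\Lambda_N^2\|c\|^2$ for every $t\le N$.

Fix $\Lambda>\Lambda_N$ and set

$$V_t(x)=\max_c\{Q_t(x,c)-\Lambda^2\|c\|^2\}.$$

Then $V_0\equiv0$ and $V_N(0)=0$. Given $x$ and a scalar $c_1$, consider

$$\|Ax+c_1\mathbf 1_i-d\|^2+Q_{t-1}(d,c)-\Lambda^2\|c\|^2,\qquad d\in\mathcal D,\ c\in\mathbb R^{t-1}.$$

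This quadratic is strongly convex in $d$ and strongly concave in $c$, so it has a saddle point. Its max–min value is at most $V_t(x)+\Lambda^2c_1^2$. Hence some $d\in\mathcal D$, depending only on $(t,x,c_1)$, satisfies

$$\|Ax+c_1\mathbf 1_i-d\|^2+V_{t-1}(d)\le V_t(x)+\Lambda^2c_1^2.$$

Choose this $d$ whenever $t$ rounds remain, separately in each of the $M$ coordinates. Telescoping gives a causal strategy $u^\circ$ with $\|u^\circ\|\le\Lambda\|c\|\le\Lambda\|s\|$.

In the full game, play $u_n=u_n^\circ+e_n$. The state then follows the linear game. Its observed blocks vanish, so

$$\|d\|\le\|A_{\mathcal H}\|\,\|d\|+\|c\|+\|u^\circ\|.$$

By (4) and $\|A\|=1$, we also have $\|e\|\le\eta\|d\|$. The cost is therefore at most

$$\left(\Lambda+\frac{\eta(1+\Lambda)}{1-\|A_{\mathcal H}\|}\right)\|s\|.$$

Apply Theorem 1, let $\Lambda\downarrow\Lambda_N$, and use $\Lambda_N\le1$ to obtain (9).

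For the converse, rescale a maximizer $c$ in (8) to the required norm, and put $s_n=|c_n|$. Give agent $i$ the constant gradients $\pm c_n/2$ in one coordinate, and let all other gradients vanish. After division by $\mu$, the views in that coordinate are Gaussian, with common covariance $\sigma^2H_NH_N^{\sf T}$ and mean difference $H_N(c\otimes\mathbf 1_i)$. Their Mahalanobis distance is the minimum in (8) for this $c$, divided by $\sigma$. It equals $\Lambda_N\theta_{\rm loc}$. ∎

## Appendix D: Proof of Theorem 3

Let $\tau\le t$ be the stopping time of the walk. Put

$$p_{k,j}=\Pr(\tau>j,\ X_j=k),\qquad\nu_{k,j}=\Pr(\tau=j,\ X_j=k).$$

Then $p_{k,j}=0$ for $k\in\mathcal O$. Moreover, $p_{k,0}+\nu_{k,0}=1_{\{k=i\}}$, and $p_{k,j}+\nu_{k,j}=\sum_\ell a_{\ell k}p_{\ell,j-1}$ for $j\ge1$. Define

$$r_{k,n}=\sum_{j=0}^{n-1}(1+\eta)^jp_{k,j}s_{n-j},\qquad b_{k,n}=\sum_{j=0}^{n-1}(1+\eta)^j\nu_{k,j}s_{n-j}.$$

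The preceding identities give

$$r_{k,n}+b_{k,n}=(1+\eta)\sum_\ell a_{\ell k}r_{\ell,n-1}+1_{\{k=i\}}s_n.\tag{19}$$

The defender maintains $\|d_{k,n}\|\le r_{k,n}$, which holds at $n=0$. By (4) and (19), block $k$ of (5) has norm at most $r_{k,n}+b_{k,n}$ before $u_{k,n}$ is subtracted. Projecting it onto the ball of radius $r_{k,n}$ requires $\|u_{k,n}\|\le b_{k,n}$. The strategy is legal because $r_{k,n}=0$ on $\mathcal O$.

Young's convolution inequality gives

$$\Big(\sum_nb_{k,n}^2\Big)^{1/2}\le\|s\|\sum_{j\le t}(1+\eta)^j\nu_{k,j}\le(1+\eta)^t\nu_k^{(t)}\|s\|.$$

The cost is therefore at most $(1+\eta)^t\|\nu^{(t)}\|\,\|s\|$, and Theorem 1 gives (10).

Finally, run the same strategy with $M=1$, $\eta=0$, and $s_n=|c_n|$. It produces a feasible input in (8), so $\Lambda_N\le\|\nu^{(t)}\|$. ∎

## Appendix E: Proof of Corollary 1

Take $L=0$, $C=2G$, and $\alpha=\sqrt{\kappa/2}$. Since $48\sqrt2<68$, condition (11) gives $\eta\le\kappa/t$. Hence $(1+\eta)^t\le e^\kappa$. Also, $\beta^{-1}=(1-\kappa)^{-1/2}\le e^\kappa$.

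Let $\pi_i$ be the probability that the walk from $i$ visits $\mathcal O$ by time $t$. Separating this event from its complement gives

$$\|\nu^{(t)}\|\le\|A^t\mathbf 1_i\|+\pi_i\le K^{-1/2}+\lambda^t+\pi_i.$$

Our choice of $t$ ensures $\lambda^t\le\kappa/\sqrt K$. Since $A$ is doubly stochastic,

$$\sum_i\pi_i\le\sum_{j=0}^t\sum_{o\in\mathcal O}\sum_i(A^j)_{io}=(t+1)|\mathcal O|.$$

Thus at most $(t+1)|\mathcal O|\sqrt K/\kappa$ agents have $\pi_i>\kappa/\sqrt K$. Every other agent has $\|\nu^{(t)}\|\le e^{2\kappa}/\sqrt K$, and Theorem 3 proves the upper bound.

For the converse, write $s_n=\bar s$. Give agent $i$ the constant gradients $\pm\bar s/2$ in one coordinate, and let all other gradients vanish. Put $x=K/((1-\lambda)N)$. We may assume $x<1/2$.

For any $o\in\mathcal O$, that coordinate of $\phi_{o,N}/\mu$ is Gaussian. Its mean difference and variance satisfy

$$\bar s\sum_{j<N}(A^j)_{oi}\ge\frac{\bar sN}K(1-x),\qquad\sigma^2\sum_{j<N}\|A^j\mathbf 1_o\|^2\le\frac{\sigma^2N}K(1+x).$$

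The two means are therefore at least

$$\frac{1-x}{\sqrt{1+x}}\,\frac{\theta_{\rm loc}}{\sqrt K}\ge(1-2x)\frac{\theta_{\rm loc}}{\sqrt K}$$

standard deviations apart. ∎

## Appendix F: Proof of Corollary 2

Since $\sigma$ grows like $\sqrt N$ and $\rho$ grows like $\sqrt{\log N}$, condition (11) eventually holds. Corollary 1 then gives the privacy claim.

For accuracy, we use the usual separation into centroid and disagreement, as in [9]. Let $\bar w_n=\frac1K\sum_kw_{k,n}$ and $\Delta_n^2=\frac1K\sum_k\mathbb E\|w_{k,n}-\bar w_n\|^2$. We have $\Delta_0=0$, and (1) gives $\Delta_n\le\lambda(\Delta_{n-1}+\mu G+\mu\sigma\sqrt M)$. Thus

$$\Delta_n\le\frac{\mu(G+\sigma\sqrt M)}{1-\lambda}.$$

Convexity and Lipschitz continuity imply

$$\langle g_{k,n}(w_k),\bar w-w^\star\rangle\ge J_k(\bar w)-J_k(w^\star)-2G\|w_k-\bar w\|.$$

Expand $\mathbb E\|\bar w_n-w^\star\|^2$, insert these bounds, and telescope. For $\widehat w=\frac1N\sum_{n<N}\bar w_n$, this gives

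$$\mathbb EJ(\widehat w)-J(w^\star)\le\frac{R^2}{2\mu N}+\frac{\mu V}2,\qquad V=\frac{M\sigma^2}K+\frac{5G^2+4G\sigma\sqrt M}{1-\lambda}.$$

With $\mu=R/\sqrt{NV}$, the right side is $R\sqrt{V/N}$. It converges to $2e^{4\kappa}GR\sqrt M/(K\theta)$. ∎

## Appendix G: Proof of Theorem 4

*Construction.* Choose a shortest path $i=k_0,k_1,\dots,k_D\in\mathcal O$. Put $y_{k,n}=1$ if $k=k_j$ for some $1\le j\le D$ with $n\equiv j\pmod3$, and put $y_{k,n}=0$ otherwise. We call agent $k$ *active* at time $n$ when $y_{k,n}=1$.

With $m=G/8$, define the two families of maps

$$g^\pm_{k,n}(w)=\operatorname{clip}_{[-G/2,\,G/2]}\Big(\frac w\mu+m\,y_{k,n}\operatorname{sgn}w\Big)\mp\frac{\bar s}2\,1_{\{k=i\}}.$$

The expression being clipped is a subgradient of the adversarial loss $\max_{|v|\le m}\{w^2/(2\mu)+y_{k,n}vw\}$. Each map is nondecreasing and bounded by $G$, so it is a subgradient map of a convex $G$-Lipschitz function. Assumption 2 holds with $s_n=\bar s$.

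*Clipping is inactive.* Divide models and messages by $\mu$. The event that $|z_{k,n}|\le\rho$ for all $k,n$ has probability at least $1-2KNe^{-\rho^2/2}\ge1-\delta$. We work on this event.

By (12), we have $\sigma\rho\le aG/9<am$ and $\bar s\le G/9$. If $|w_{k,n-1}|\le3G/8$, then no clipping occurs, and

$$\phi_{k,n}=-m\,y_{k,n}\operatorname{sgn}(w_{k,n-1})\pm\frac{\bar s}2\,1_{\{k=i\}}+\sigma z_{k,n}.\tag{20}$$

This message has magnitude at most $G/8+G/18+G/9<3G/8$. Averaging preserves the bound, so (20) holds at all times by induction.

*The relay.* Since the path is shortest, the only path vertices that can lie in $\mathcal N_{k_j}$ are $k_{j-1}$, $k_j$, and $k_{j+1}$. Let $n$ be a positive multiple of 3 with $n\le N-D$. No member of $\mathcal N_{k_1}$ is active at time $n$. The sign of $w_{k_1,n}$ is therefore

$$b_n=\operatorname{sgn}\Big(\pm a_{ik_1}\frac{\bar s}2+\sigma\sum_\ell a_{\ell k_1}z_{\ell,n}\Big),\tag{21}$$

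which is almost surely nonzero. By (20), $\phi_{k_1,n+1}=-mb_n+\sigma z_{k_1,n+1}$.

For $2\le j\le D$, the only active member of $\mathcal N_{k_j}$ at time $n+j-1$ is $k_{j-1}$, and $i\notin\mathcal N_{k_j}$. The active term contributes at least $am$ in magnitude to $w_{k_j,n+j-1}$, while the noise contributes at most $\sigma\rho<am$. Induction on $j$ gives

$$\phi_{k_j,n+j}=(-1)^jmb_n+\sigma z_{k_j,n+j}.$$

The observer thus recovers $b_n$ as $(-1)^D\operatorname{sgn}\phi_{k_D,n+D}$.

*The test.* Regard the variables in (21) as defined on the whole probability space. They are independent, and there are $\lfloor(N-D)/3\rfloor\ge N/6$ of them. Their common mean has the sign of the data set. Since $\sum_\ell a_{\ell k_1}^2\le1$ and $\bar s\le\sigma$, its magnitude is at least

$$2\Phi\Big(\frac{a\bar s}{2\sigma}\Big)-1\ge\frac{a\bar s}{3\sigma}.$$

By Hoeffding's inequality, their majority is wrong or tied with probability at most

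$$\exp\Big(-\frac12\cdot\frac N6\cdot\frac{a^2\bar s^2}{9\sigma^2}\Big)=\exp\big(-a^2\theta_{\rm loc}^2/108\big).$$

Adding the probability $\delta$ of the excluded event proves (13). ∎
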